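# Bivariate density estimation for censored lifetimes when censoring patterns are lost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Right censoring splits a sample of pairs of lifetimes into four subsamples, according to which components are censored. Efromovich (2022) showed that an oracle who knows the censoring distribution needs only the uncensored pairs for sharp minimax density estimation. We determine what can be discarded without the oracle. The cohort size is known, censoring is independent of the lifetimes, and both bivariate densities are continuous and positive on the square of interest. Then any three subsamples identify the density on that square, and no two do. For each nonempty set of subsamples we find the oracle's exact asymptotic minimax mean integrated squared error over a local Sobolev class. With any three subsamples, this bound is attained by an estimator that uses the Sobolev parameters but not the censoring distribution. In particular, this is possible without a single uncensored pair. In that case the rate for the density is polynomially slower, and the minimax squared error for the joint survival function at an interior point has exact order $n^{-1}\ln n$.

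## 1. Introduction

A sample of right censored lifetimes consists of an uncensored and a censored subsample, and the estimator of Kaplan and Meier (1958) needs both. Pairs of lifetimes produce four subsamples. If $(X,Y)$ is censored by $(C,D)$, an observation is
$$(V,W,\Delta,\Gamma):=(X\wedge C,\ Y\wedge D,\ 1\{X\le C\},\ 1\{Y\le D\}).$$
We call $(\Delta,\Gamma)$ its *pattern* and write the patterns as 11, 10, 01 and 00.

Efromovich (2022) found the sharp minimax mean integrated squared error (MISE) for the density $f$ of $(X,Y)$. His oracle knows the survival function $S$ of $(C,D)$ and uses only pattern 11. His data-driven estimator uses all four patterns to estimate $S$. Remark 2 of that paper notes, without giving a rate, that the three censored patterns on their own lead to an ill-posed problem.

To see how far discarding can go, fix a nonempty set $\mathcal P$ of patterns. For each of $n$ independent pairs we record $(V,W,\Delta,\Gamma)$ if the pattern is in $\mathcal P$, and a blank otherwise. For instance, a registry that learns of twins from a birth cohort only when one of them falls ill loses pattern 00. The model is also the worst case of a subsample being missing not at random.

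Bivariate data turn out to have a redundancy that univariate data lack. Any one subsample may be lost, and the statistician still matches an oracle who sees the same data and knows $S$. Losing 00, 10 or 01 costs nothing to first order. Losing 11 changes the rate, and we find the new rate and constant. If two subsamples are lost and $S$ is unknown, consistent estimation is impossible.

The underlying idea is that two patterns differing in one coordinate form a univariate censored sample with a covariate. For example, among pairs with $\Gamma=0$ and $W=y$, the hazard of an observed failure of $X$ is the hazard of $X$ given $Y>y$, whatever $S$ is.

Conditional estimators of this type go back to Beran (1981), and the stratified version used here to McKeague and Utikal (1990). Tsai, Leurgans and Crowley (1986), Akritas and Van Keilegom (2003) and Ertefaie, Li and van der Laan (2026) use conditional estimators for bivariate data with all patterns recorded. The closest results on lost subsamples that we know are univariate. Efromovich (2021) treats current status data with one status missing, where the monitoring density cannot be estimated from the data. Hoshino, Otsu and Toyabe (2026) allow the times of censored subjects to be missing, and obtain identification from censoring times recorded for subjects who fail. Our lower bound follows the method of Pinsker (1980), localized as in Efromovich (2022).

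Section 2 presents the identification theorem and the lower bound. Section 3 gives an oracle-estimator, and Section 4 removes the knowledge of $S$. Examples are in Section 5 and proofs in Section 6.

We now fix notation. The density is estimated on $R:=[0,1]^2$, and $\|\cdot\|$ is the $L_2$ norm. Set $q:=\lceil\ln(n+20)\rceil$. Let $\varphi_{ij}$, $i,j\ge0$, be the orthonormal tensor-product cosine basis on $R$. For positive integers $m_X,m_Y$ put
$$\theta_{ij}(g):=\int_R g\varphi_{ij},\qquad a_{ij}:=1+(\pi i)^{2m_X}+(\pi j)^{2m_Y}.$$
For a pattern $e=(e_1,e_2)$ write $\bar e:=(1-e_1,1-e_2)$ and $\partial^e:=\partial_x^{e_1}\partial_y^{e_2}$. Let $F(x,y):=\mathbb P(X>x,Y>y)$ be the joint *survival* function, and set $F_e:=(-1)^{e_1+e_2}\partial^eF$. Thus $F_{00}=F$, $F_{10}(x,y)=\int_y^\infty f(x,s)ds$ and $F_{11}=f$. Define $S_e$ likewise. The subdensity of $(V,W)$ on pattern $e$ is
$$p_e=F_eS_{\bar e}.\tag{1.1}$$

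**Assumption 1.** *The pairs $(X,Y)$ and $(C,D)$ are independent and have densities. All the functions $F_e$ and $S_e$ are continuous and positive on $R$.*

This asks more of the censoring than Efromovich (2022) does. For example, it excludes $C=D$. No derivative of the censoring density is required.

## 2. Identification and the oracle's lower bound

Identification is no harder to treat for $k$ lifetimes. Patterns are then vertices of the cube $\{0,1\}^k$, and (1.1) and Assumption 1 extend directly, with $R=[0,1]^k$. Say that $\mathcal P$ *identifies* $f$ if, among models satisfying Assumption 1, the law of the recorded data determines $f$ on $R$.

**Theorem 1 (Identification).**

*(a) Suppose that $\mathcal P$ is connected by edges of the cube, that no coordinate is constant on $\mathcal P$, and that $\mathcal P$ contains $(0,\dots,0)$ or $(1,\dots,1)$. Then $\mathcal P$ identifies $f$.*

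*(b) If $\mathcal P$ lies in an affine hyperplane, then it does not identify $f$. This holds even among models in which all $2k$ variables are independent and have smooth positive densities.*

*Consequently, the smallest identifying sets have $k+1$ patterns. For $k=2$, the set $\mathcal P$ identifies $f$ if and only if $|\mathcal P|\ge3$.*

From now on $k=2$, and we consider densities near a pivot $f_0$.

**Assumption 2.** *Assumption 1 holds for $(f_0,S)$, and $\sum a_{ij}\theta_{ij}^2(f_0)<\infty$. Under $f_0$, the marginal densities of $X$ and $Y$ have, respectively, $m_X$ and $m_Y$ square integrable derivatives on $[0,1]$.*

For $Q>0$ let
$$\mathcal F_n:=\Big\{f_0+g1_R:\ g\text{ continuous},\ \int_Rg=0,\ \sum a_{ij}\theta_{ij}^2(g)\le Q,\ \max_R|g|\le q^{-1}\min_Rf_0\Big\}.$$
Unlike the class in Efromovich (2022), this one fixes neither the marginals nor the values near the boundary.

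To each pattern attach a weight and a degree of ill-posedness,
$$w_e:=S_{\bar e}/F_e\ \text{ evaluated at }f_0,\qquad \kappa_e:=\bar e_1/m_X+\bar e_2/m_Y .$$
Let $\kappa:=\min_{e\in\mathcal P}\kappa_e$, and let $\mathcal P^*$ be the set of minimizers. It is either a single pattern or $\{10,01\}$, and the latter requires $m_X=m_Y$. For $z\in R$ and $u,v>0$ put
$$I(z,u,v):=\sum_{e\in\mathcal P^*}\frac{w_e(z)}{u^{2\bar e_1}v^{2\bar e_2}},\qquad A(u,v):=(u^{2m_X}+v^{2m_Y})^{1/2}.$$
The *coefficient of difficulty* of $\mathcal P$ is
$$d:=\frac1{\pi^2}\int_R\int_{\{A\le1\}}\frac{du\,dv}{I(z,u,v)}\,dz.\tag{2.1}$$
Finally, set
$$\nu:=\frac1{m_X}+\frac1{m_Y}+2\kappa,\qquad t:=\Big[\frac{\nu d}{(\nu+1)(\nu+2)Qn}\Big]^{1/(\nu+2)},\qquad r_n:=\Big(1+\frac2\nu\Big)Qt^2.\tag{2.2}$$

**Theorem 2 (Oracle's lower bound).** *Under Assumption 2, for every nonempty $\mathcal P$,*
$$\inf_{\hat f}\sup_{f\in\mathcal F_n}\mathbb E\|\hat f-f\|^2\ge r_n(1+o(1)).$$
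*The infimum is over all estimators based on the recorded data, $S$ and the class $\mathcal F_n$.*

If $11\in\mathcal P$, then $r_n$ is the sharp minimax risk found by Efromovich (2022).

## 3. A sharp minimax oracle-estimator

By (1.1), pattern $e$ gives sample mean estimates of integrals against $F_e$. Integration by parts converts these into Fourier coefficients of $f$, once boundary terms are removed by a taper $\tau$. If $11\in\mathcal P$, set $\tau:=1$. Otherwise set $\tau(x,y):=\tau_X(x)\tau_Y(y)$, where
$$\tau_X(x):=1-\frac1{L_X}\sum_{l=L_X}^{2L_X-1}\cos(2\pi lx),\qquad L_X:=\big\lceil n^{3/(2m_X(\nu+2))}\big\rceil,$$
and $\tau_Y$ is defined in the same way with $m_Y$. This taper vanishes on the boundary of $R$.

If $\mathcal P^*=\{e\}$, set $\omega_{e,ij}:=\omega^*_{e,ij}:=1$. If $\mathcal P^*=\{10,01\}$, the two subsamples are combined with weights depending on both location and frequency:
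$$\omega^*_{10,ij}:=\frac{(i+1)^2w_{10}}{(i+1)^2w_{10}+(j+1)^2w_{01}},\qquad \omega^*_{01,ij}:=1-\omega^*_{10,ij}.\tag{3.1}$$
In this case let $\omega_{e,ij}$ be the Bernstein polynomial of $\omega^*_{e,ij}$ of degree $q$ in each variable.

Put $\psi_{e,ij}:=\partial^{\bar e}(\tau\omega_{e,ij}\varphi_{ij})$ on $R$ for $e\in\mathcal P^*$. Set it to zero off $R$ and for all other $e$. Integration by parts gives
$$\sum_e\int_R\psi_{e,ij}F_e=\theta_{ij}(\tau f).\tag{3.2}$$
Hence an unbiased estimate of $\theta_{ij}(\tau f)$ is
$$\hat\theta^*_{ij}:=\frac1n\sum_{l=1}^n\sum_{e\in\mathcal P^*}1\{(\Delta_l,\Gamma_l)=e\}\frac{\psi_{e,ij}(V_l,W_l)}{S_{\bar e}(V_l,W_l)}.\tag{3.3}$$
Let $\lambda_{ij}(t):=1$ if $\max(i,j)\le q$, and $\lambda_{ij}(t):=(1-ta_{ij}^{1/2})_+$ otherwise.

**Theorem 3 (Oracle's upper bound).** *Under Assumption 2, for every nonempty $\mathcal P$, the estimator $\hat f_*:=\sum\lambda_{ij}(t)\hat\theta^*_{ij}\varphi_{ij}$ satisfies*
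$$\sup_{f\in\mathcal F_n}\mathbb E\|\hat f_*-f\|^2=r_n(1+o(1)).$$

## 4. Estimation with an unknown censoring distribution

Without pattern 11, formula (3.3) divides by derivatives of $S$, which may be much rougher than $f$. We avoid plugging in estimates of them by working with the following conditional hazards. In the last column, $\rho_1(x,y)dy=\mathbb P(\Gamma=0,V\ge x,W\in dy)$, and similarly for the other rows.

| Row | Subsample | Time | Covariate | Event | Hazard | At-risk density |
|---|---|---|---|---|---|---|
| 1 | $\Gamma=0$ | $V$ | $W$ | $\Delta=1$ | $h_1=F_{10}/F$ | $\rho_1=FS_{01}$ |
| 2 | $\Delta=0$ | $W$ | $V$ | $\Gamma=1$ | $h_2=F_{01}/F$ | $\rho_2=FS_{10}$ |
| 3 | $\Gamma=1$ | $V$ | $W$ | $\Delta=0$ | $h_3=S_{10}/S$ | $\rho_3=F_{01}S$ |
| 4 | $\Delta=1$ | $W$ | $V$ | $\Gamma=0$ | $h_4=S_{01}/S$ | $\rho_4=F_{10}S$ |
| 5 | $\Delta=1$ | $W$ | $V$ | $\Gamma=1$ | $h_5=f/F_{10}$ | $\rho_5=F_{10}S$ |

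For row $r$, cut the covariate range $[0,1]$ into $K:=\lceil n^{2/3}\rceil$ equal strips. In strip $k$, let $N_k(s)$ count the events up to time $s$, and let $n_k(s)$ count the members of the subsample whose time is at least $s$. For a function $\psi$ on $R$, let $\bar\psi_k(s)$ be its average across strip $k$ at time $s$. With $0/0:=0$, we estimate $\int_R\psi h_r$ by
$$H_r(\psi):=\frac1K\sum_{k=1}^K\int_0^1\bar\psi_k(s)\frac{dN_k(s)}{n_k(s)}.\tag{4.1}$$

The first $\lceil n/q\rceil$ pairs form a pilot sample and the rest form the main sample. Statistics computed from them carry a tilde and a hat, respectively. To recover a function from its gradient we use a truncated form of Sobolev's integral representation:
$$\mathbf v_z(\zeta):=(z-\zeta)\int_{1/n}^1s^{-3}1\{z+(\zeta-z)/s\in R\}ds,\qquad (u_z^1,u_z^2):=\mathbf v_z-\mathbf v_{(0,0)} .$$

*Case A: pattern 11 is lost.* Let $\tilde F(z):=\exp\{-\tilde H_1(u_z^1)-\tilde H_2(u_z^2)\}$, clipped to $[1/q,1]$. Set
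$$\hat\theta_{ij}:=\hat H_1(\tilde F\psi_{10,ij})+\hat H_2(\tilde F\psi_{01,ij}).$$

*Case B: pattern 00 is lost.* Let $\tilde S(z):=\exp\{-\tilde H_3(u_z^1)-\tilde H_4(u_z^2)\}$, clipped to $[1/q,1]$. Let $\hat\theta_{ij}$ be (3.3), computed from the main sample with $\tilde S$ in place of $S$.

*Case C: pattern 01 is lost.* The loss of 10 is symmetric. Write $U:=F_{10}$, so that
$$U(x,y)=h_1(x,0)\exp\Big\{-\int_0^xh_1(s,0)ds-\Lambda(x,y)\Big\},\qquad \Lambda(x,y):=\int_0^yh_5(x,s)ds.\tag{4.2}$$
Put $\nu_*:=1/m_X+1/(m_Y+\frac12)$ and $t_*:=n^{-1/(\nu_*+2)}$. Let $\Pi_X$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $m_X$ on $\lceil t_*^{-1/m_X}\rceil$ equal subintervals of $[0,1]$. Define $\Pi_Y$ likewise, with degree at most $m_Y$ and $\lceil t_*^{-1/(m_Y+1/2)}\rceil$ subintervals.

Estimate $h_1(x,0)$ by $\tilde H_1(\Pi_X(x,\cdot)\otimes\Pi_Y(0,\cdot))$, clipped to $[0,q]$. Estimate $\Lambda(x,y)$ by the positive part of $\tilde H_5(\Pi_X(x,\cdot)\otimes1_{[0,y]})$. Substitution in (4.2) gives $\tilde U$, and we set $\hat\theta_{ij}:=\hat H_5(\tilde U\varphi_{ij})$.

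It remains to estimate the weights. Cases A, B and C use, respectively, the identities
$$\Big(\frac{S_{01}}{F_{10}},\frac{S_{10}}{F_{01}}\Big)=\Big(\frac{\rho_1^2}{F^2p_{10}},\frac{\rho_2^2}{F^2p_{01}}\Big),\qquad \frac Sf=\frac{S^2}{p_{11}},\qquad \frac Sf=\frac{\rho_5^2}{U^2p_{11}}.$$
Cut $R$ into $(q+1)^2$ equal squares. On each square, replace $F$, $S$ or $U$ on the right side by the average of its pilot estimate. Replace $p_e$ and $\rho_r$ by the pilot sample means that estimate their averages. Clip the results to $[1/q,q]$ to obtain $\tilde w_e$.

Use $\tilde w_e$ in (3.1), and in (2.1)–(2.2) to obtain $\tilde t$. The estimator is
$$\hat f:=\sum\lambda_{ij}(\tilde t)\hat\theta_{ij}\varphi_{ij},\quad\text{clipped to }[0,q].\tag{4.3}$$

**Theorem 4 (Any three patterns match the oracle).** *Let Assumption 2 hold and $|\mathcal P|=3$. The estimator (4.3), which uses neither $S$ nor $f_0$, satisfies*
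$$\sup_{f\in\mathcal F_n}\mathbb E\|\hat f-f\|^2=r_n(1+o(1)).$$

The estimator does use $(m_X,m_Y,Q)$. Adaptation to this triplet is not treated here.

With all patterns recorded, $F$ is estimable at the parametric rate (Dabrowska, 1988). Without the uncensored pairs, that rate is narrowly missed.

**Theorem 5 (Survival function).** *Let Assumption 2 hold, let $\mathcal P=\{10,01,00\}$, and let $z_0$ be an interior point of $R$. Then*
$$\inf_{\hat F}\sup_{f\in\mathcal F_n}\mathbb E(\hat F-F(z_0))^2\asymp n^{-1}\ln n .$$
*The lower bound holds for the oracle. The upper bound is attained without using $S$, $f_0$ or $(m_X,m_Y,Q)$.*

## 5. Examples

For $m_X=m_Y=2$ the results can be summarized as follows.

| Recorded patterns | Oracle's MISE | Unknown $S$ |
|---|---|---|
| 11 and at least two others | $n^{-2/3}$ | same rate and constant |
| 11 and at most one other | $n^{-2/3}$ | not identified |
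| 10, 01 and 00 | $n^{-1/2}$ | same rate and constant |
| at most two, including 10 or 01 but not 11 | $n^{-1/2}$ | not identified |
| 00 only | $n^{-2/5}$ | not identified |

The two singly censored subsamples complement each other, because they measure different frequencies well. Take $m_X=m_Y=1$. Polar coordinates and the identity
$$\int_0^{\pi/2}\frac{\cos^2s\,\sin^2s}{a^2\cos^2s+b^2\sin^2s}ds=\frac{\pi}{4(a+b)^2}$$
give
$$d=\frac1{16\pi}\int_R\frac1{w_{10}}\ \text{ for }\{10,00\},\qquad d=\frac1{16\pi}\int_R\frac1{(\sqrt{w_{10}}+\sqrt{w_{01}})^2}\ \text{ for }\{10,01,00\}.$$
Both sets have the rate $n^{-1/3}$. If $X,Y,C,D$ are independent standard exponential variables, then $w_{10}=w_{01}=1$. Adding pattern 01 then doubles the expected number of singly censored pairs, but divides the required cohort size by four.

## 6. Proofs

Generic positive constants $c,c'$ and all $O$ and $o$ terms are uniform over $f\in\mathcal F_n$ and over the indices under consideration. On $R$, each $F_e$ is within a factor $1\pm1/q$ of its value at $f_0$. Put
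$$J_X:=t^{-1/m_X},\qquad J_Y:=t^{-1/m_Y},\qquad N:=J_XJ_Y,\qquad \sigma^2:=t^{-2\kappa}/n .$$
Then $N\sigma^2\asymp t^2$ and $J_X^{\bar e_1}J_Y^{\bar e_2}=t^{-\kappa_e}$. Both $J_X$ and $J_Y$ grow as positive powers of $n$ and are $O(n^{1/3})$.

By homogeneity, replacing $\{A\le1\}$ with $\{A\le s\}$ in (2.1) multiplies $d$ by $s^\nu$. Therefore
$$\frac{N\sigma^2}{\pi^2}\int_R\int_{\{A\le1\}}\frac{\phi(A)}{I}=(\nu+1)(\nu+2)Qt^2\int_0^1\phi(s)s^{\nu-1}ds.\tag{6.1}$$
For $\phi(s)=s(1-s)$, $1-s$ and $(1-s)^2$, the right side equals $Qt^2$, $r_n$ and $2Qt^2/\nu$, respectively.

**Proof of Theorem 1.** (a) Let $e,e'\in\mathcal P$ differ only in coordinate $i$, with $e'_i=1$. The product rule and (1.1) give, almost everywhere,
$$F_eS_{\overline{e'}}=\int_{z_i}^\infty(p_e+p_{e'}),$$
where the integral is over the $i$th coordinate. The recorded data thus determine, on $R$,
$$p_{e'}/(F_eS_{\overline{e'}})=F_{e'}/F_e=-\partial_i\ln F_e .$$

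Suppose that $(F,S)$ and $(F',S')$ give the same law. By connectedness, the ratio $F'_e/F_e$ is the same function on $R$ for all $e\in\mathcal P$. By the last display, it does not depend on $z_i$ if $\mathcal P$ has an edge in direction $i$. Every direction occurs, so the ratio is a constant $\gamma$, and $S'_{\bar e}=S_{\bar e}/\gamma$ for $e\in\mathcal P$.

Survival functions equal one at the origin. If $(0,\dots,0)\in\mathcal P$, this gives $\gamma=1$ and $F'=F$ on $R$. If $(1,\dots,1)\in\mathcal P$, it gives $\gamma=1$ through $S'=S/\gamma$. In either case $f'=f$ on $R$.

(b) Take all variables independent. First suppose that some coordinate is constant on $\mathcal P$, and vary only that coordinate. In one model, its lifetime and censoring time are exponential with rate $1/2$. In the other, the variable that is observed has density $(1+x)\exp(-x)/2$, and its competitor has survival function $1/(1+x)$. In both models this coordinate contributes the factor $\exp(-x)/2$ to every $p_e$, $e\in\mathcal P$. The lifetime densities differ.

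Now suppose that no coordinate is constant, and that $e\cdot b=b_0$ on $\mathcal P$ with $b\ne0$. For real $s$, let the $i$th lifetime and censoring time be exponential, with rates that sum to one and have ratio $\exp(sb_i)$. For $e\in\mathcal P$,
$$p_e(z)=\exp\Big\{\phi(s)-\sum_iz_i\Big\},\qquad \phi(s):=sb_0-\sum_i\ln(1+\exp(sb_i)).$$
A coordinate with $b_i\ne0$ takes both values on $\mathcal P$. Hence $b_0$ lies strictly between the minimum and the maximum of $e\cdot b$ over the cube, and $\phi(s)\to-\infty$ as $s\to\pm\infty$. So two different values of $s$ give the same $\phi(s)$. They yield the same law of the recorded data and different lifetime densities.

Finally, any $k$ patterns lie in a hyperplane, while the origin together with its $k$ neighbors satisfies (a). For $k=2$, every set of at least three patterns satisfies (a). ∎

**Proof of Theorem 2.** Fix a small $\epsilon>0$, on which constants may depend.

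*The perturbations.* Cut $R$ into $K_X\times K_Y$ equal rectangles $B$, where $K_X:=\lceil J_X/q\rceil$ and $K_Y:=\lceil J_Y/q\rceil$. Let $z_B$ be the lower left corner of $B$, and let $(x',y')$ be coordinates relative to it. Take a smooth $\chi$ with compact support in $(0,1)^2$ such that $0\le\chi\le1$ and $\int\chi\ge1-\epsilon$. Let $\chi_B$ be its copy rescaled to $B$.

For $\alpha=(B,i,j)$ put $\xi:=\pi K_Xi$, $\eta:=\pi K_Yj$ and $(u_\alpha,v_\alpha):=(\xi/J_X,\eta/J_Y)$. Keep only those $\alpha$ for which
$$(u_\alpha,v_\alpha)\in\Omega:=\{u\ge\epsilon,\ v\ge\epsilon,\ A\le1-\epsilon\}.$$
For them $i,j\asymp q$. Write $A_\alpha:=A(u_\alpha,v_\alpha)$ and $I_\alpha:=I(z_B,u_\alpha,v_\alpha)$. Sums over $\alpha$ are Riemann sums on $R\times\Omega$, with vanishing mesh and cells of volume $\pi^2/N$. Define
$$\phi_\alpha:=\frac{2\cdot1_B}{|B|^{1/2}}\cos(\xi x')\cos(\eta y'),\qquad \Psi_\alpha:=\frac{2\chi_B}{|B|^{1/2}\xi\eta}\sin(\xi x')\sin(\eta y').$$
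The $\phi_\alpha$ are orthonormal. Put $G:=\sum\vartheta_\alpha\Psi_\alpha$ and $g:=\partial_x\partial_yG$. Then $\int g=0$, and adding $g$ to $f_0$ adds $G$ to the survival function.

A derivative falling on $\chi_B$ is smaller by a factor $O(1/q)$ than one falling on the trigonometric factor. The Leibniz rule and orthogonality thus give, for fixed $k,l\ge0$,
$$\|\partial_x^k\partial_y^lG\|^2\le(1+o(1))\sum\vartheta_\alpha^2\xi^{2k-2}\eta^{2l-2}.\tag{6.2}$$
Since $g$ has compact support inside $R$, it follows that
$$\sum a_{ij}\theta^2_{ij}(g)=\|g\|^2+\|\partial_x^{m_X}g\|^2+\|\partial_y^{m_Y}g\|^2\le(1+o(1))\,t^{-2}\sum A_\alpha^2\vartheta_\alpha^2.\tag{6.3}$$

*The prior.* Let $\vartheta_\alpha:=s_\alpha\zeta_\alpha$, where $s_\alpha^2:=\sigma^2(1/A_\alpha-1)/I_\alpha$. The $\zeta_\alpha$ are independent with a common smooth, compactly supported density. We choose it with second moment at most $1-\epsilon$ and Fisher information at most $1/(1-2\epsilon)$. A smoothly truncated normal density will do.

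On the whole support of the prior,
$$\max|g|\le cq^2\sigma|B|^{-1/2}=O(qt)=o(1/q).$$
By (6.1), the sum $t^{-2}\sum A_\alpha^2\vartheta_\alpha^2$ has mean at most $(1-\epsilon)Q+o(1)$. It has $O(N)$ independent terms, each $O(1/N)$. By (6.3) and Hoeffding's inequality, $f_0+g\in\mathcal F_n$ except with probability at most $\exp(-c'N)$.

Estimators may be clipped to $[0,2\max_Rf_0]$, which makes the loss bounded. So the minimax risk is at least the Bayes risk minus $o(t^2)$.

*Fisher information.* By (1.1) and (6.2), the recorded patterns contribute
$$\sum_{e\in\mathcal P}\int\frac{S_{\bar e}}{F_e}(\partial^e\Psi_\alpha)^2\le(1+o(1))\sum_{e\in\mathcal P}\frac{w_e(z_B)}{\xi^{2\bar e_1}\eta^{2\bar e_2}}=(1+o(1))t^{2\kappa}I_\alpha$$
to the information about $\vartheta_\alpha$ in one observation.

If blanks are possible, their probability is bounded away from zero. By integration by parts, the derivative in $\vartheta_\alpha$ of the probability of any pattern is
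$$\pm\int S_{11}\Psi_\alpha=O(|B|^{1/2}/N)=o(t^\kappa).$$
So the whole sample has information at most $(1+o(1))I_\alpha/\sigma^2$.

*The Bayes risk.* We use the van Trees inequality (Gill and Levit, 1995). For an affine function of a scalar parameter, the Bayes squared error is at least the squared slope divided by the sum of the mean information of the data and the information of the prior.

Apply it to $\int g\phi_\alpha$, conditionally on all parameters other than $\vartheta_\alpha$. The slope is $\int\chi_B\phi_\alpha^2+o(1)$. This is at least $1-\epsilon+o(1)$, because $i,j\to\infty$. Also,
$$\frac{I_\alpha}{\sigma^2}+\frac1{s_\alpha^2}=\frac{I_\alpha}{\sigma^2(1-A_\alpha)}.$$
By Bessel's inequality, the Bayes risk is at least
$$(1-2\epsilon)^3(1+o(1))\,\sigma^2\sum_\alpha(1-A_\alpha)/I_\alpha .$$
Divide by $r_n$, let $n\to\infty$ and then $\epsilon\to0$, and use (6.1). ∎

For the upper bounds, write $\theta_{ij}:=\theta_{ij}(f)$ and $\mathcal N:=\{(i,j):t^2a_{ij}\le4\}$. On $\mathcal N$ we have $\pi i\le2J_X$ and $\pi j\le2J_Y$, so $|\mathcal N|=O(N)$. For $i,j\ge1$ put
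$$v_{ij}:=\int_R\frac{dz}{I(z,\pi i/J_X,\pi j/J_Y)}.$$

**Lemma 1.** *Let $E$ be an event determined by the pilot sample, on which $\tilde t/t\to1$ uniformly. Suppose that on $E$, for $(i,j)\in\mathcal N$,*
$$\hat\theta_{ij}=\theta_{ij}(\tau f)+Z_{ij}+T_{ij},\qquad\text{where}\quad \mathbb E\Big\{1_E\sum_{\mathcal N}T_{ij}^2\Big\}=o(t^2).$$
*Suppose also that on $E$, given the pilot sample, $Z_{ij}$ has mean zero and variance $O(\sigma^2)$, and that this variance is at most $\sigma^2(v_{ij}+o(1))$ when $\min(i,j)>q$. Then*
$$\mathbb E\Big\{1_E\big\|\textstyle\sum\lambda_{ij}(\tilde t)\hat\theta_{ij}\varphi_{ij}-f\big\|^2\Big\}\le r_n(1+o(1)).$$

**Proof.** We first remove the taper. For $(i,j)\in\mathcal N$ and large $n$, the function $(1-\tau)\varphi_{ij}$ is a linear combination of the $\varphi_{kl}$ with $k\ge L_X$ or $l\ge L_Y$. Let $f^\sharp$ be the projection of $f$ onto these functions. Since $L_X\asymp J_X^{3/2}$ and $L_Y\asymp J_Y^{3/2}$,
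$$\sum_{\mathcal N}\theta_{ij}^2((1-\tau)f)=\sum_{\mathcal N}\theta_{ij}^2((1-\tau)f^\sharp)\le9\|f^\sharp\|^2=O(t^3).$$
By Minkowski's inequality, it is therefore enough to treat $\hat\theta_{ij}=\theta_{ij}+Z_{ij}$.

Condition on the pilot sample. The squared bias is at most
$$\tilde t^2\sum_{\max(i,j)>q}a_{ij}\theta_{ij}^2\le Qt^2(1+o(1)),$$
because the pivot contributes only the tail of a convergent series.

The filter vanishes off $\mathcal N$, and only $o(N)$ indices in $\mathcal N$ have $\min(i,j)\le q$. The variance is thus bounded, up to $o(t^2)$, by a Riemann sum for (6.1) with $\phi(s)=(1-s)^2$. This gives $2Qt^2/\nu+o(t^2)$. The two bounds add up to $r_n(1+o(1))$. ∎

**Proof of Theorem 3.** By orthogonality,
$$\|1-\tau_X\|\to0,\qquad \|\tau_X'\|\le cJ_X^{3/4},\qquad \|\tau_X''\|\le cJ_X^{9/4},\tag{6.4}$$
and likewise for $\tau_Y$.

The family $\{\omega^*_{e,ij}\}$ is equicontinuous, so $\omega_{e,ij}-\omega^*_{e,ij}\to0$ uniformly. The Bernstein polynomials take values in $[0,1]$, and their derivatives of order $l$ are $O(q^l)$. For $e\in\mathcal P^*$ and $(i,j)\in\mathcal N$, the Leibniz rule now gives
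$$\|\psi_{e,ij}-\tau\omega_{e,ij}\partial^{\bar e}\varphi_{ij}\|\le ct^{-\kappa}n^{-c'},\qquad \|\psi_{e,ij}-\omega^*_{e,ij}\partial^{\bar e}\varphi_{ij}\|=o(t^{-\kappa}).\tag{6.5}$$

Different patterns are disjoint events. So the second moment of one summand in (3.3) is $\sum_e\int\psi_{e,ij}^2F_e/S_{\bar e}$, which is $O(t^{-2\kappa})$.

Let $\min(i,j)>q$. The Riemann–Lebesgue lemma holds uniformly on bounded equicontinuous families. Together with (6.5) and (3.1), it shows that this second moment equals
$$\sum_{e\in\mathcal P^*}(\pi i)^{2\bar e_1}(\pi j)^{2\bar e_2}\int_R\frac{(\omega^*_{e,ij})^2}{w_e}+o(t^{-2\kappa})=t^{-2\kappa}(v_{ij}+o(1)).\tag{6.6}$$
By (3.2), Lemma 1 applies with $\tilde t=t$, $T_{ij}=0$ and no pilot sample. Theorem 2 gives the reverse inequality. ∎

We turn to the statistic (4.1). Fix a row of the table in Section 4, drop its index, and write functions in the order (time, covariate). Let $(\mathsf T,\mathsf Z)$ be the time and covariate of an observation. Let $M^\circ(\psi)$ be the sample mean of
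$$1\{\text{subsample},\ \mathsf Z\le1\}\Big[1\{\text{event},\ \mathsf T\le1\}\frac\psi\rho(\mathsf T,\mathsf Z)-\int_0^{\mathsf T\wedge1}\frac{\psi h}\rho(s,\mathsf Z)ds\Big].\tag{6.7}$$
This variable has mean zero. We call its integral term the compensator.

**Lemma 2.** *Let $H$ be computed from $n_1\in[n/q,n]$ pairs. For bounded deterministic $\psi$,*
$$H(\psi)=\int_R\psi(h+b)+M(\psi),$$
*where the random function $b$ does not depend on $\psi$, the map $M$ is linear, and*
$$\mathbb E\|b\|^2\le cn^{-4/3},\qquad \mathbb EM^2(\psi)\le c\|\psi\|^2/n_1.$$
*In particular, $\mathbb E(H(\psi)-\int\psi h)^2\le c\|\psi\|^2/n_1$. If $\psi$ has a square integrable derivative $\psi'$ in the covariate, then*
$$n_1\mathbb E(M(\psi)-M^\circ(\psi))^2\le o(1)\|\psi\|^2+cn^{-4/3}\|\psi'\|^2.\tag{6.8}$$

**Proof.** The hazard $h$ is bounded, and $\rho$ is bounded above and away from zero. The covariate derivative of the hazard satisfies $\|h'\|\le c$. For rows 1–4 this follows from the boundedness of $f$ and $S_{11}$. For row 5 it follows from Assumption 2 and
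$$F_{10}(x,y)=f^X(x)-\int_0^yf(x,s)ds,\tag{6.9}$$
where $f^X$ is the marginal density of $X$.

Use the filtration in which membership of the subsample and the covariates are known at time zero. Then $N_k$ has intensity $n_k(s)\check h_k(s)$. Here $\check h_k(s)$ is the average of $h(s,\mathsf Z_l)$ over those at risk in strip $k$, and is zero if there are none. Let $M_k$ be the compensated process, and put
$$M(\psi):=\frac1K\sum_k\int_0^1\frac{\bar\psi_k1\{n_k>0\}}{n_k}dM_k,\qquad b:=\check h_k-h\ \text{ on strip }k.$$
This gives the stated decomposition.

The count $n_k(s)$ is binomial with mean $\mu:=n_1\bar\rho_k(s)/K\ge c'n^{1/3}/q$. If $n_k(s)>0$, then $|b|$ is at most the integral of $|h'(s,\cdot)|$ across the strip. Hence
$$\mathbb E\|b\|^2\le K^{-2}\|h'\|^2+c\exp(-c'n^{1/3}/q).$$

For a binomial count, $\mathbb E\{n_k^{-l};n_k>0\}\le c\mu^{-l}$ for $l=1,2$. The isometry for counting process martingales (Andersen et al., 1993) now gives the bound on $\mathbb EM^2(\psi)$.

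For (6.8), let $M'(\psi)$ be $M(\psi)$ with $1/\mu$ in place of $1/n_k$. By the Cauchy–Schwarz inequality and $\mathbb E(n_k-\mu)^4\le c\mu^2$,
$$\mathbb E\{n_k(1/n_k-1/\mu)^2;\ n_k>0\}\le c\mu^{-2}.$$
The isometry then yields
$$\mathbb E(M-M')^2\le cK\|\psi\|^2/n_1^2,\qquad \mathbb E(M'-M^\circ)^2\le c\|\bar\psi/\bar\rho-\psi/\rho\|^2/n_1.$$
Finally, $K/n_1\to0$, $\max|\bar\rho-\rho|\to0$, and $\|\bar\psi-\psi\|\le\|\psi'\|/K$. ∎

**Lemma 3.** *In Case A, $\sup_{z\in R}\mathbb E(\tilde F(z)-F(z))^2\le cq/n_1$, where $n_1\in[n/q,n]$ is the number of pairs used. The same bound holds for $\tilde S$ in Case B. In Case C, $\mathbb E\|\tilde U-U\|^2\le cqt_*^2$.*

**Proof.** Let $\ell$ be continuously differentiable on $R$. The substitution $\zeta=z+s(z'-z)$ gives
$$\int_R\mathbf v_z\cdot\nabla\ell=\int_R\big[\ell(z+(z'-z)/n)-\ell(z')\big]dz'.$$
Therefore
$$\int_R(u_z^1,u_z^2)\cdot\nabla\ell=\ell(z)-\ell(0,0)+O(\max|\nabla\ell|/n).$$
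The integrand defining $\mathbf v_z(\zeta)$ vanishes for $s<|z-\zeta|/\sqrt2$. So $|\mathbf v_z(\zeta)|\le\min(n,1/|z-\zeta|)$, and $\|\mathbf v_z\|^2\le cq$.

Apply Lemma 2 with $\ell=-\ln F$, whose gradient is $(h_1,h_2)$, and with $\ell=-\ln S$, whose gradient is $(h_3,h_4)$. For large $n$, exponentiating and clipping do not increase the error. This proves the first two claims.

In Case C, both test functions have squared norm at most $ct_*^{-\nu_*}$. By Lemma 2, their stochastic errors have second moments at most $cqt_*^{-\nu_*}/n=cqt_*^2$.

For the approximation errors, recall that the Sobolev space $H^m[0,1]$, $m\ge1$, is a Banach algebra. On its bounded sets of functions bounded away from zero, logarithms and reciprocals also stay bounded.

By (6.9), $U(\cdot,y)$ is bounded in $H^{m_X}[0,1]$, uniformly in $y$. Hence so are $\Lambda(\cdot,y)=\ln U(\cdot,0)-\ln U(\cdot,y)$ and $h_1(\cdot,0)$. Projecting them by $\Pi_X$ costs $O(t_*)$ in $L_2$.

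By the analogue of (6.9) for $F_{01}$, the function $F(x,\cdot)$ is bounded in $H^{m_Y+1}[0,1]$, uniformly in $x$. Since $h_1=U/F$ and $\partial_yU=-f$, we get $\|\partial_y^{m_Y+1}h_1\|\le c$. Taylor's formula and the Cauchy–Schwarz inequality on the first interval of $\Pi_Y$ give
$$\Big|\int\Pi_Y(0,y)h_1(x,y)dy-h_1(x,0)\Big|\le ct_*\|\partial_y^{m_Y+1}h_1(x,\cdot)\|.$$

Thus both ingredients of (4.2) are estimated with MISE $O(qt_*^2)$. The claim follows because the estimates are nonnegative, $h_1$ is bounded, and $\exp(-s)$ is bounded and Lipschitz for $s\ge0$. ∎

**Proof of Theorem 4.** Let $E$ be the event that all the estimated averages entering $\tilde w_e$ are within $1/q$ of their targets. By Lemma 3, the MISE of the relevant pilot estimate is $O(t^2n^{-c'})$. In Case C this uses $\nu_*<\nu$. Chebyshev's inequality and a union bound then give $\mathbb P(E^c)=o(t^2/q^2)$. The loss is $O(q^2)$, so $E^c$ contributes $o(t^2)$.

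On $E$ we have $\tilde w_e\to w_e$ uniformly. Hence $\tilde t/t\to1$, and (6.5)–(6.6) remain valid with the estimated weights. For large $n$, the clipping in (4.3) can only reduce the error. It remains to verify the decomposition required by Lemma 1. We work on $E$ and apply Lemma 2 conditionally on the pilot sample.

*Case A.* Consider the term with $\psi_{ij}:=\psi_{10,ij}$. The other term is symmetric. We may assume $10\in\mathcal P^*$, so that $t^{-\kappa}=J_Y$. Since $Fh_1=F_{10}$,
$$\hat H_1(\tilde F\psi_{ij})=\int\psi_{ij}F_{10}+M^\circ(F\psi_{ij})+\Big[\int\psi_{ij}b^*+M((\tilde F-F)\psi_{ij})+(M-M^\circ)(F\psi_{ij})\Big].\tag{6.10}$$
Here $b^*:=(\tilde F-F)h_1+\tilde Fb$ satisfies $\mathbb E\|b^*\|^2\le cq^2/n$. By (3.2), the first terms of the two decompositions add up to $\theta_{ij}(\tau f)$. We put the three bracketed terms into $T_{ij}$ and bound them in turn.

First, the functions $\partial_y\varphi_{ij}$ are orthogonal, with norms at most $2J_Y$. Each $\omega_{10,ij}$ is a combination, with coefficients in $[0,1]$, of the same $(q+1)^2$ Bernstein basis functions. Bessel's inequality for each basis function, together with (6.5), gives
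$$\sum_{\mathcal N}\Big(\int\psi_{ij}b^*\Big)^2\le cJ_Y^2(q^4+Nn^{-c'})\|b^*\|^2 .$$
The right side has expectation $o(N\sigma^2)=o(t^2)$.

Second, $|\psi_{ij}|\le c(J_Y+|\tau_Y'|)$. This envelope is deterministic and has norm $O(J_Y)$. By Lemmas 2 and 3, the second bracketed term has second moment $O(\sigma^2q^2/n)$.

Third, (6.4) gives $\|\partial_y(F\psi_{ij})\|\le cJ_Y^{9/4}$. Since $J_Y=O(n^{1/3})$, inequality (6.8) shows that the third term has second moment $o(\sigma^2)$. Summing over $\mathcal N$ verifies the condition on $T_{ij}$.

Let $Z_{ij}$ be the sum of the two $M^\circ$ terms. We have $F/\rho_1=1/S_{01}$ and $F/\rho_2=1/S_{10}$. By (6.7), one summand of $Z_{ij}$ is therefore the oracle's summand in (3.3) minus two compensators. The first compensator is
$$(1-\Gamma)1\{W\le1\}\int_0^{V\wedge1}\frac{\psi_{ij}h_1}{S_{01}}(s,W)ds,$$
and its root mean square is $O(J_Y)$.

Replace $\psi_{ij}$ in it by $\omega^*_{10,ij}\partial_y\varphi_{ij}$, and $h_1$ by its value at $f_0$. By (6.5), this changes the compensator by $o(J_Y)$ in root mean square. What remains is bounded by
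$$cJ_Y\sup_{(x,y)\in R}\Big|\int_0^x\cos(\pi is)\,\phi(s,y)ds\Big|,$$
where $\phi$ belongs to a fixed bounded equicontinuous family. This is $o(J_Y)$ for $i>q$. In the same way, the second compensator is $o(t^{-\kappa})$ in root mean square for $j>q$.

The main sample has size $n(1+o(1))$, so (6.6) gives the variance conditions of Lemma 1.

*Case B.* Let $\theta_{ij}+Z_{ij}$ be the oracle's estimate (3.3) from the main sample. Given the pilot sample, the remainder $T_{ij}$ has mean $\theta_{ij}(f(S/\tilde S-1))$ and variance at most $cq^2\|\tilde S-S\|^2/n$. Bessel's inequality and Lemma 3 give
$$\mathbb E\sum_{\mathcal N}T_{ij}^2=O(q^4/n)=o(t^2).$$

*Case C.* Here $\sigma^2=1/n$. Use the decomposition (6.10) for $\hat H_5$, with $(U,h_5,\varphi_{ij})$ in place of $(F,h_1,\psi_{ij})$. Since $Uh_5=f$, its first term is $\theta_{ij}$.

Now $b^*=(\tilde U-U)h_5+\tilde Ub$, and $\tilde U\le q$. So $\mathbb E\|b^*\|^2=o(t^2)$, and Bessel's inequality handles the first bracketed term. The second has second moment at most $c\,\mathbb E\|\tilde U-U\|^2/n=o(1/n)$. The third has second moment $o(1/n)$ by (6.8), because $\|\partial_x(U\varphi_{ij})\|\le cJ_X$.

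Finally, $U/\rho_5=1/S$. A summand of $Z_{ij}:=M^\circ(U\varphi_{ij})$ is thus the oracle's summand minus
$$\Delta1\{V\le1\}\int_0^{W\wedge1}\frac{\varphi_{ij}h_5}{S}(V,s)ds.$$
This compensator is bounded. By the argument of Case A, it is $o(1)$ for $j>q$.

Lemma 1 applies in all three cases, and Theorem 2 gives the reverse inequality. ∎

**Proof of Theorem 5.** The upper bound is Lemma 3 with $n_1=n$.

For the lower bound, choose $a>0$ so that the closed disc of radius $a$ about $z_0$ lies in the interior of $R$. Let $\chi$ be smooth, equal to one for $|z|\le a/2$ and to zero for $|z|\ge a$. Put
$$L:=\lfloor c_0\ln n\rfloor,\qquad G(z):=(nL)^{-1/2}\sum_{l=0}^{L-1}\chi(2^l(z-z_0)).$$
For small $c_0>0$, all derivatives of $G$ of order at most $m_X+m_Y+2$ are $O(n^{-1/4})$. Hence $f_1:=f_0+\partial_x\partial_yG$ belongs to $\mathcal F_n$ for large $n$. The survival functions of $f_1$ and $f_0$ differ at $z_0$ by $G(z_0)=(L/n)^{1/2}$.

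The gradients of the summands live on disjoint annuli and have equal $L_2$ norms. So $\|\nabla G\|^2\le c/n$, and the triangle inequality gives $\|G\|^2\le c/n$. The probability of a blank changes by $\int S\,\partial_x\partial_yG=\int S_{11}G$. The chi-squared divergence between the two laws of one observation is therefore at most
$$c(\|\nabla G\|^2+\|G\|^2)\le c/n.$$
The divergence between the two samples stays bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) then gives a risk of at least $c'G(z_0)^2=c'L/n$. ∎
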